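# PACKING STEINER TREES: ASYMPTOTICALLY OPTIMAL KNOCK-KNEE CHANNEL ROUTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study edge-disjoint packings of Steiner trees in grids whose terminals lie on the boundary, i.e., routing in the knock-knee model. Every channel instance of density $d\ge2$, with nets of arbitrary size, can be routed in polynomial time on $d+O(\sqrt d\,\log^{3/2}d)$ tracks if columns beyond the outermost terminals may be used. This improves the bound $3d/2+O(\sqrt{d\log d})$ of Gao and Kaufmann. We also show that some instances need $d+\Omega(\sqrt d)$ tracks. A fractional packing always exists on $d$ tracks, so the worst-case additive gap of this relaxation is determined up to a factor $O(\log^{3/2}d)$. For an $h\times n$ switchbox with $\min\{h,n\}\ge C\varepsilon^{-5}\log(hn)$, we show that a fractional packing yields an integral one after an $\varepsilon$-fraction of rows and columns has been inserted.

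**Key words.** channel routing, discrepancy, integrality gap, knock-knee model, Steiner tree packing, switchbox

**AMS subject classifications.** 90C27, 68W25, 68W35

## 1. Introduction

Let $G=(V,E)$ be a graph and let $T_1,\dots,T_N$ be node sets, called *nets*, whose elements are called *terminals*. A *Steiner tree* for $T_k$ is an edge set that connects all terminals of $T_k$. A *packing* consists of pairwise edge-disjoint Steiner trees, one for each net. In VLSI design $G$ is a rectangular grid, and a packing is known as a routing in the *knock-knee model*. The grid is a *switchbox* if terminals may lie on all four sides, and a *channel* if they lie only on the top and the bottom. In a channel one minimizes the number of rows, or *tracks*. An obvious lower bound is the *density* $d$, the largest number of nets separated by a cut between two consecutive columns.

Grötschel, Martin, and Weismantel [GMW96] developed separation algorithms for two kinds of inequalities for this problem: the Steiner partition inequalities, which concern a single net, and the alternating cycle inequalities, which are *joint* inequalities for two nets. On their four test switchboxes the first kind gave strong lower bounds, and the second did not raise them further [GMW96, Table 3]. This leads to our question. How much more room can an integral packing need than a fractional one, which satisfies the capacities and all inequalities valid for single nets? In a channel a fractional packing exists on exactly $d$ tracks (Proposition 2.1). We are therefore asking for the least number $W(d)$ of tracks that suffices for all instances of density at most $d$.

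For two-terminal nets $d$ tracks suffice; see [F82], [MPS86]. For larger nets the problem is $\mathcal{NP}$-hard [S87], even with three terminals per net [L01]. Sarrafzadeh and Preparata proved $W(d)\le 2d-1$; see [MPS86]. The best upper bound known to us is $3d/2+O(\sqrt{d\log d})$, due to Gao and Kaufmann [GK94]. We know of no earlier proof that $W(d)-d$ is unbounded. (The lower bound $d+\Omega(\log d)$ in [BBBL95] concerns a different, two-layer model.) We prove that there are constants $c,C>0$ such that, for all large $d$,

$$d+c\sqrt d\ \le\ W(d)\ \le\ d+C\sqrt d\,\log^{3/2}d .$$

As is customary, the channel extends beyond its outermost terminals. The upper bound (§3) comes with a deterministic polynomial time algorithm. The lower bound (§4) rests on a parity obstruction.

For switchboxes with multiterminal nets one allows rows and columns to be inserted. Mehlhorn and Preparata [MP86] essentially double both dimensions, and Gonzalez and Zheng [GZ92] reduce the asymptotic area factor to $3.5$. In §5 we obtain the factor $1+\varepsilon$ in each dimension for every switchbox that has a fractional packing, provided its shorter side is at least $C\varepsilon^{-5}$ times the logarithm of its area.

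## 2. The model and some basic results

The *channel of width $w$* has node set $\mathbb Z\times\{0,\dots,w+1\}$. Nodes at distance one are adjacent, except that the top row $0$ and the bottom row $w+1$ contain no horizontal edges. Rows $1,\dots,w$ are the tracks, and the nodes of the other two rows are the *slots*. An $h\times n$ *switchbox* is a grid with $h$ rows and $n$ columns in which a pendant node, again called a slot, is attached to each end of each row and column. A *straight cut* consists of the edges between two consecutive columns or rows.

In both models the nets are finitely many disjoint finite sets of slots, each with at least two terminals. An edge-minimal Steiner tree is then a tree whose leaves are exactly the terminals of its net. For a function $f$ on the columns and a finite interval $I$ of columns, we write $f(I):=\sum_{x\in I}f(x)$. Logarithms are binary, and all implied constants are absolute.

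A *fractional packing* assigns to each net a probability distribution on finitely many edge-minimal Steiner trees such that the expected total use of each edge is at most one. It satisfies every inequality that is valid for a single net, in particular every Steiner partition inequality.

**PROPOSITION 2.1.** *A channel instance of density $d\ge1$ has a fractional packing in width $w$ if and only if $w\ge d$.*

*Proof.* Necessity is clear. For sufficiency, each net picks a uniformly random track, uses it between its extreme columns, and joins its terminals to it vertically. A horizontal edge has expected use at most $d/w$. The edge between rows $y$ and $y+1$ of a column is used by the top terminal with probability $(w-y)/w$ and by the bottom terminal with probability $y/w$. □

The next three lemmas are essentially known. We include short proofs of the versions that we need.

**LEMMA 2.2.** *Suppose a finite set is partitioned in two ways into linearly ordered classes, and let $r\ge1$ be an integer. Divide each class into consecutive groups of $r$ elements, the last group being possibly smaller. Then the set can be colored with $r$ colors so that no color repeats within a group. In particular, each color occurs on the first $t$ elements of a class a number of times that differs from $t/r$ by less than one.*

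*Proof.* View the elements as the edges of a bipartite multigraph on the groups of the two partitions, and apply König's edge coloring theorem. □

**LEMMA 2.3** (cf. [MPS86]). *A channel instance of density at most $w$ with only two-terminal nets has a packing in width $w$. It can be found in polynomial time and uses at most $w$ columns beyond the terminals.*

*Proof.* We sweep from left to right. A net that has begun but not ended occupies one track. A net that has ended may be *pending*; it then occupies two tracks that still have to be joined. A nonempty column is treated as follows.

- If both terminals belong to the same net, we give it the whole column.
- If one net ends and another begins, the new net takes over the track of the old one.
- If nets end and none begins, each is led from its track to its terminal. This fails only if two nets end and the one ending on top occupies the lower track. In that case we lead this net to its terminal and lead the bottom terminal to the vacated track. The second net becomes pending.
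- If nets begin, none ends, and some net is pending, we join its two tracks vertically. A net beginning on top receives the upper of these tracks, and a net beginning at the bottom receives the lower.
- If nets begin, none ends, and none is pending, the density bound provides enough free tracks. When two are needed, the top terminal receives the upper one.

After the last terminal we close the pending nets, one per column. □

**LEMMA 2.4** (cf. [F82]). *Suppose all nets of a switchbox have two terminals and every straight cut $F$ separates at most $|F|-2$ nets. Then a packing exists and can be found in polynomial time.*

*Proof.* The theorem of Okamura and Seymour [OS81] concerns two-terminal nets on the outer face of a planar graph. It gives a packing, in polynomial time, if at each node the degree plus the number of terminals is even and no cut separates more nets than it has edges.

Pair the empty slots consecutively around the boundary into dummy nets. The parity condition now holds, and each straight cut $F$ separates at most $|F|$ nets. It suffices to check the inclusionwise minimal cuts that separate slots. Such a cut is traced by a curve joining two gaps between consecutive slots.

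If the gaps lie on the same side or on adjacent sides, the curve crosses at least as many edges as there are slots between the gaps along these sides. Otherwise the gaps lie, say, on the top and the bottom, $t$ columns apart. The curve then crosses at least $h+t$ edges, and comparison with a straight cut shows that it separates at most $h+t$ nets. □

## 3. Routing a channel close to its density

The fractional packing of Proposition 2.1 may saturate all vertical edges, so rounding it leaves no room for error. We first create a little vertical slack near the terminals of nets with at least three terminals. We then distribute the nets over horizontal bands. Finally, we shift the vertical wires sideways so that each band becomes a two-terminal instance.

For the moment let $d$ be large. Choose $m=2^L$ with $\sqrt{d/\log d}\le m<2\sqrt{d/\log d}$, and set

$$r:=\Big\lfloor\frac{m}{36(L+1)}\Big\rfloor\ge1,\qquad \sigma:=\frac dr+m\log^2d=O(\sqrt d\,\log^{3/2}d).\tag{3.1}$$

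A net is *large* if it has at least three terminals. The idea of spending a few outer tracks to gain free columns appears, for Manhattan routing, in [BBL84].

**LEMMA 3.1.** *Using $\lfloor d/r\rfloor+2$ tracks at the top and at the bottom, the instance can be reduced to one of density at most $d$ with the following property. Let $\tau(x)$, $\beta(x)$, and $\lambda(x)$ count its top terminals, its bottom terminals, and its terminals of large nets in column $x$. Then, for every interval $I$,*

$$\max\{\tau(I),\beta(I)\}+\frac{\lambda(I)}{6r}\le |I|+\frac{2d}r+2 .\tag{3.2}$$

*Proof.* Join any two consecutive top terminals of a net by an *arc*. Order the arcs once by left ends and once by right ends, apply Lemma 2.2, and select one color class. Fewer than $d/r+2$ selected arcs cross any cut between columns. Hence they can be drawn as edge-disjoint segments on the reserved top tracks.

Lead every top terminal straight down to the last reserved track, and delete the right end of each selected arc from its net. Each deleted terminal is now connected to a surviving one. Proceed symmetrically at the bottom, and discard the nets left with one terminal.

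Suppose $I$ originally contained $t$ top and $u$ bottom terminals, and $f$ of the former were the leftmost top terminal of their net. At least $(t-f)/r-2$ top terminals in $I$ were deleted, so

$$|I|-\tau(I)\ \ge\ |I|-t+\frac{t-f}r-2\ \ge\ \frac{|I|-f}{r}-2 .$$

Let $k_T$ be the number of terminals of an original net $T$ in $I$. Summing over the nets with $k_T>0$ gives

$$2(|I|-f)\ \ge\ t+u-2f\ \ge\ \sum_T(k_T-2)\ \ge\ \frac{\lambda(I)}3-4d .$$

For the last step, note that a net contained in $I$ contributes at least $0$, and at least $k_T/3$ if it is large. At most $2d$ other nets occur in the sum. This proves (3.2) for $\tau$, and the case of $\beta$ is symmetric. □

From now on we work with the reduced instance. Order its terminals by column, with top before bottom. A *link* joins two consecutive terminals of a net. At most $d+1$ links pass over any position between consecutive terminals.

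We subdivide the links of large nets as follows. Scan the terminals of large nets in order. Directly behind each one, consider the links of large nets that pass over this position. If there are any, subdivide the one with the earliest left end by a *virtual point*, placed in the column of the scanned terminal.

Terminals and virtual points are called *points*, and "link" now refers to the subdivided links. A column contains at most four points, and an interval $I$ contains at most $2\lambda(I)$ points of large nets. Number the points of large nets consecutively. Then

$$\text{the numbers of the two ends of a link differ by at most }2d+2.\tag{3.3}$$

Indeed, when a link begins, at most $d$ other links are open, and each virtual point strictly inside it ends one of these. Each terminal of a large net strictly inside it is directly followed by a virtual point. So the link passes over at most $d$ virtual points and at most $d+1$ such terminals.

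A point is *inner* if it lies on two links. The first point of a net is *owned* by the link to its right, and every other point by the link to its left.

We will assign each link to one of the *bands* $1,\dots,m$. A *block of height $i$*, $0\le i\le L$, is a set of bands of the form $\{a2^i+1,\dots,(a+1)2^i\}$. Given an assignment, we use the following notation.

- $B(p)$ is the smallest block containing the bands of both links at the inner point $p$.
- $\eta_B(x)$ is the number of inner points $p$ in column $x$ with $B(p)=B$.
- $\tau_b(x)$ and $\beta_b(x)$ count the top and the bottom terminals in column $x$ that are owned by links of band $b$.

The assignment is found by repeated halving. The next lemma combines the rounding method of Beck and Fiala [BF81], in the form used by Bohus [B90], with a theorem of Bárány and Grinberg [BG81]. Its bound does not depend on the number of objects.

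**LEMMA 3.2.** *Suppose each of finitely many objects has between one and $K$ events. Each event has one of five types and an integer position. Events of the same type have distinct positions, and the positions of the events of one object differ by less than an integer $M$. Then one can find in polynomial time signs $\pm1$ for the objects such that, for each type and each $x$, the signs of the events of this type in positions at most $x$ have a sum of absolute value $O(K\log(2M))$.*

*Proof.* Batch $a$ consists of the objects whose first event lies in $[aM,(a+1)M)$. It has at most $5M$ objects, and its events lie in $[aM,(a+2)M)$.

Consider one batch. Give each object a value in $[-1,1]$, initially $0$, and call it *floating* while the value is not $\pm1$. Suppose $f\ge1$ objects float. For each type, divide their events into consecutive groups of $2K$. There are at most $f/2$ full groups in total. Move to a vertex of the polytope of all values in $[-1,1]^f$ that preserve the sums over the full groups. Now at most $f/2$ objects float, and each prefix sum has changed by at most $4K$. Repetition gives signs for which all prefix sums within the batch have absolute value at most $A:=4K(\log(5M)+1)$.

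Let $v_a\in\mathbb R^5$ be the vector of total sums of batch $a$. By [BG81], any finite sequence of vectors of norm at most $A$ in a normed space of dimension $D$ can be signed so that all partial sums have norm at most $2DA$. The proof only solves linear systems and runs in polynomial time. Multiply the signs in each batch by the sign thus obtained for $v_a$. Any prefix consists of an initial sequence of complete batches and parts of at most two more. Its sum therefore has absolute value at most $12A$. □

**LEMMA 3.3.** *The links can be assigned to the bands in polynomial time so that, for every band $b$, block $B$, and interval $I$,*

(i) *at most $d/m+O(\log^2d)$ links of band $b$ cross any cut between consecutive columns;*

(ii) *$|\tau_b(I)-\tau(I)/m|$ and $|\beta_b(I)-\beta(I)/m|$ are $O(\log^2d)$;*

(iii) *$\eta_B(I)\le 2\lambda(I)/m+O(\log^2d)$.*

*Proof.* Divide the two-terminal nets into four classes according to the sides of their left and right terminals. Order each class once by left ends and once by right ends, and apply Lemma 2.2 with $m$ colors. Each band receives its proportional share of these nets in (i) and (ii), up to $O(1)$. They do not contribute to (iii).

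A link of a large net has at most four *events*: its left end, its right end, and the points it owns. The five types are left end, right end, owned top terminal, owned bottom terminal, and owned virtual point. The position of an event is the number of its point.

We put all these links into the block of height $L$ and distribute them downwards. Consider a block $B$ of height $i\ge1$. Call an inner point *internal* if both its links are in $B$. The links in $B$ form paths whose interior points are the internal points. Apply Lemma 2.2 with $2^i$ colors to the internal points. The first partition has a single class, the second has one class per path, and all classes are ordered from left to right. Cut the paths at the points of the first color.

Each resulting *piece* has fewer than $2^{i+1}$ links, and hence at most $2^{i+3}$ events. By (3.3), their positions differ by less than $4m(d+1)$. Apply Lemma 3.2 to the pieces, and send each piece to one half of $B$ according to its sign.

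For a block $B$ of height $i$, compare the number of events in $B$ with $2^{i-L}$ times the number of all events, for a given type and prefix. Let $\delta_B$ be the largest absolute difference. It is zero at height $L$, and each half $B'$ of $B$ satisfies

$$\delta_{B'}\le\tfrac12\delta_B+O(2^i\log d).$$

So $\delta_B/2^i$ grows by $O(\log d)$ per step, and

$$\delta_B=O(2^i\log^2d).\tag{3.4}$$

For $i=0$ this gives (ii). It also gives (i), because the number of links crossing a cut equals the number of left ends before it minus the number of right ends before it.

If $B(p)=B$ and $i\ge1$, then $p$ was a cut point for $B$. Hence $\eta_B(I)$ is at most $2$ plus $2^{-i}$ times the number of points in $I$ owned by links of large nets in $B$. This holds trivially for $i=0$ as well. By (3.4), that number is at most $2^{i-L}\cdot2\lambda(I)+O(2^i\log^2d)$, and (iii) follows. □

Next we reserve $m+1$ single tracks, called *levels* $0,\dots,m$, so that band $b$ lies between levels $b-1$ and $b$. On level $j$, a point $p$ will receive a *pad* of $c_j(p)$ consecutive nodes joined by horizontal edges. Let $b$ be the band of the link owning $p$. We define $c_j(p)$ as the sum of the following contributions:

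- $1$, if $p$ is a top terminal and $j<b$, or $p$ is a bottom terminal and $j\ge b$;
- $3$, if $p$ is inner and $j+1\in B(p)$.

Since $b\in B(p)$ for inner points, the levels with $c_j(p)>0$ are consecutive. The total size of the pads of column $x$ on level $j$ is $\mu_j(x)\le16$, where

$$\mu_j=\nu_j+3\sum_{B\ni j+1}\eta_B,\qquad \nu_j:=\sum_{b>j}\tau_b+\sum_{b\le j}\beta_b .$$

The following lemma makes room for the pads.

**LEMMA 3.4.** *There are functions $\varphi_0,\dots,\varphi_m:\mathbb Z\to\mathbb Z$ such that*

(i) *$\varphi_j(x+1)-\varphi_j(x)\ge\mu_j(x)$ for all $j$ and $x$;*

(ii) *the numbers $D_b:=\max_x|\varphi_b(x)-\varphi_{b-1}(x)|$ satisfy $\sum_{b=1}^mD_b=O(\sigma)$;*

(iii) *$|\varphi_j(x)-x|=O(\sigma)$ for all $j$ and $x$.*

*Proof.* Suppose $f(I)\le A$ for all intervals $I$, where $A\ge0$. Let $q[f](x)$ be the supremum of $f(I)$ over the empty interval and the intervals ending in $x-1$. Then

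$$0\le q[f]\le A\qquad\text{and}\qquad q[f](x+1)-q[f](x)\ge f(x).$$

Define

$$g:=q\Big[\tau+\frac{\lambda}{6r}-1\Big],\qquad g':=q\Big[\beta+\frac{\lambda}{6r}-1\Big],\qquad g_B:=q\Big[3\eta_B-\frac{6\lambda}m\Big].$$

By (3.2) we have $g,g'\le2d/r+2$, and by Lemma 3.3(iii) we have $g_B=O(\log^2d)$. With $\theta_j:=j/m$, set

$$e_j(x):=\sum_{x'<x}\big(\nu_j-(1-\theta_j)\tau-\theta_j\beta\big)(x'),$$

$$\psi_j(x):=x+(1-\theta_j)g(x)+\theta_jg'(x)+e_j(x)+\sum_{B\ni j+1}g_B(x),\qquad \varphi_j:=\lfloor\psi_j\rfloor .$$

A band lies in $L+1$ blocks, and $6(L+1)/m\le1/(6r)$ by (3.1). Therefore

$$\psi_j(x+1)-\psi_j(x)\ \ge\ \nu_j(x)+\frac{\lambda(x)}{6r}+\sum_{B\ni j+1}\Big(3\eta_B(x)-\frac{6\lambda(x)}m\Big)\ \ge\ \mu_j(x).$$

As $\mu_j(x)$ is an integer, (i) follows.

Now consider $\psi_b-\psi_{b-1}$. The terms with $g$ and $g'$ contribute $O(\sigma/m)$. The difference $e_b-e_{b-1}$ is a prefix sum of $(\beta_b-\beta/m)-(\tau_b-\tau/m)$, so it is $O(\log^2d)$ by Lemma 3.3(ii). Each of the $2m-1$ functions $g_B$ occurs in $\psi_b-\psi_{b-1}$ for at most two values of $b$. Summation over $b$ gives (ii).

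Finally, $e_0=0$ gives (iii) for $j=0$, and (ii) extends it to all $j$. □

Place the pads of column $x$ on level $j$ side by side, starting in column $\varphi_j(x)$. They are disjoint by Lemma 3.4(i). Regard band $b$ as a channel whose slots are the nodes of levels $b-1$ and $b$, and give it the following two-terminal nets.

(a) For each point with pads on both levels, one net joins these pads.

(b) For each link of band $b$, one net joins pads of its two ends. We use the pad on level $b-1$ if the end is an inner point or a top terminal, and the pad on level $b$ otherwise.

These pads exist by the definition of $c_j$. A pad is used by several nets of band $b$ only if it lies on level $b-1$ and belongs to an inner point $p$ with $b\in B(p)$. It then has at least three nodes and is used at most three times. Thus the nets of the band can be given distinct terminals.

**LEMMA 3.5.** *The instance in band $b$ has density at most $d/m+2D_b+O(\log^2d)$.*

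*Proof.* Consider the cut between columns $z-1$ and $z$, and let $x$ be maximal with $\varphi_{b-1}(x)\le z$. On level $b-1$, the pads of points in columns smaller than $x$ lie to the left of the cut, and those of points in columns greater than $x$ lie to its right. On level $b$ the same holds with the exception of at most $2D_b$ nodes. The pads of column $x$ have at most $32$ nodes on the two levels.

A separated net that avoids these $2D_b+32$ nodes comes from a link of band $b$ with ends on both sides of column $x$. Now apply Lemma 3.3(i). □

We also insert an *adapter* above level $0$ and another below level $m$. The upper one is a two-terminal channel that joins each top terminal of the reduced instance to its pad on level $0$. The lower one does the same for the bottom terminals and level $m$. By Lemma 3.4(iii), each of their nets spans $O(\sigma)$ columns, so both have density $O(\sigma)$.

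**ALGORITHM 3.6** (Channel routing).

*Input:* A channel instance of large density $d$.

*Output:* A packing.

(1) Reduce the instance by Lemma 3.1.

(2) Insert the virtual points and assign the links to bands by Lemma 3.3.

(3) Place the pads by Lemma 3.4.

(4) Route the bands and the adapters by Lemma 2.3, each on as many tracks as its density.

(5) Return, for each net, its wires from step (1), its pads, and its wires from step (4).

**THEOREM 3.7.** *Every channel instance of density $d\ge2$ has a packing in width $d+O(\sqrt d\,\log^{3/2}d)$ that uses $O(\sqrt d\,\log^{3/2}d)$ columns beyond the outermost terminals. It can be computed deterministically in time polynomial in the number of columns spanned by the terminals.*

*Proof.* If $d$ is below a fixed constant, the construction of Lemma 3.1 with $r=1$ leaves only two-terminal nets, and Lemma 2.3 gives total width $3d+4$. Otherwise we run Algorithm 3.6.

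The nets of type (a) connect all pads of a point, those of type (b) connect consecutive points of a net, and the adapters attach the terminals. Hence the output consists of Steiner trees. They are edge-disjoint because the bands, the adapters, the pads, and the wires of step (1) use disjoint parts of the edge set. By Lemmas 3.4 and 3.5, the width is at most

$$O(\sigma)+(m+1)+\sum_{b=1}^m\Big(\frac dm+2D_b+O(\log^2d)\Big)=d+O(\sigma).$$

Every band and adapter has $O(\sigma)$ tracks, so Lemmas 2.3 and 3.4(iii) give the bound on the columns. All steps take polynomial time. □

Since the optimum width is at least $d$, the approximation ratio of this algorithm tends to one as $d$ grows.

## 4. A lower bound for the width

We now show that the exponent $1/2$ cannot be lowered. Wherever a tree has degree three, one grid edge remains unused, so the unused edges contain paths that pair up these nodes. In a narrow channel most of these paths must be short. We prove that a random instance does not allow this.

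**THEOREM 4.1.** *There is a constant $c>0$ with the following property. For every sufficiently large multiple $d$ of $8$, some channel instance of density $d$, consisting of $d$ nets with $d+2$ terminals each, has no packing in width at most $d+c\sqrt d$.*

*Proof.* Put

$$k:=d/2,\qquad \rho:=\lfloor2^{-90}\sqrt k\rfloor,\qquad s:=\lfloor\rho/100\rfloor,\qquad w:=d+s .$$

For large $d$ we have $1\le s<k$. It suffices to find an instance without a packing in width $w$.

Take $d+2$ consecutive *phases* $0,\dots,d+1$ of $k$ columns each, and two groups of $k$ nets. In an even phase, each net of the first group has one top terminal and each net of the second has one bottom terminal. In an odd phase the groups exchange sides. In every phase, the orders on the top and on the bottom are uniformly random, and all these orders are independent. The density is $d$, and all slots of all phases are terminals.

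Suppose there is a packing $S_1,\dots,S_d$ in width $w$, with edge-minimal trees. In steps (1)–(3) we derive a property of the instance, and in step (4) we show that this property is unlikely.

(1) *Counting edges.* For $t=0,\dots,d$, let *border* $t$ be the cut between phases $t$ and $t+1$. Every tree crosses it, so at most $s$ trees cross it more than once. Let $y(i,t)$ be the uppermost track on which $S_i$ crosses it.

A *cell* is a pair $(i,t)$ with $1\le i,t\le d$. It is *clean* if $S_i$ crosses each of the borders $t-1$ and $t$ exactly once. At most $2sd$ cells are not clean. For a cell, write $y^-:=y(i,t-1)$ and $y^+:=y(i,t)$, and let $x$ be the column of the terminal of net $i$ in phase $t$. Set

$$a(i,t):=\begin{cases}\frac12(y^-+y^+)&\text{if this terminal is on top},\\[2pt] w+1-\frac12(y^-+y^+)&\text{otherwise.}\end{cases}$$

The sides alternate, so the sum over $t$ telescopes, and $\sum_ta(i,t)\ge k(w+1)-w/2$.

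Let $(i,t)$ be clean. Deleting the two border edges splits $S_i$ into three components, one of which is its part in phase $t$. Together with the two border edges, this part is a tree with three leaves. It therefore has exactly one node $(x',y')$ of degree three. Put

$$e(i,t):=|x-x'|+\tfrac12\big(|y'-y^-|+|y'-y^+|\big).$$

Count each border edge with weight $1/2$ in each adjacent phase, and all other edges with weight one. The three branches have horizontal weight at least $k+|x-x'|$. Their vertical weight is at least $|y'-y^-|+|y'-y^+|$ plus the distance from $y'$ to the row of the terminal. By the triangle inequality, their total weight is at least $k+a(i,t)+e(i,t)$.

The phases $1,\dots,d$ have total weight $dk(2w+1)$. The sum of $k+a(i,t)$ over all cells is at least $dk(d+w+1)-kw$, and each term is at most $2d$. Let $U$ be the weight of the unused edges in these phases, and let $Z$ be the sum of $e(i,t)$ over the clean cells. We obtain

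$$U+Z\ \le\ dks+kw+2sd\cdot2d\ \le\ 6sd^2 .\tag{4.1}$$

(2) *The tracks of a net change slowly.* Set $z(i,t):=\lceil y(i,t)/\rho\rceil$. Different nets cross a border on different tracks, so

$$\text{for each }t,\text{ at most }\rho\text{ nets have the same value }z(i,t)\in\{1,\dots,w\}.\tag{4.2}$$

We have $|y^+-y^-|\le2e(i,t)$ for clean cells and $|y^+-y^-|\le2d$ for all cells. Thus (4.1) gives

$$\sum_{i,t}|z(i,t)-z(i,t-1)|\ \le\ d^2+\frac{2Z+4sd^2}\rho\ \le\ 2d^2 .\tag{4.3}$$

(3) *Parity.* Let $Y$ be the set of track nodes in phases $1,\dots,d$, and let $H$ be the set of unused edges with an end in $Y$. Then $|H|\le U+w$, and no edge of $H$ meets a slot.

Each node of $Y$ has degree four in the channel and is a leaf of no tree. It therefore has odd degree in $H$ exactly if some tree has degree three there, and this tree is unique. Call such a node a *fork*. At most $2w$ nodes outside $Y$ meet $H$. As in any graph, $H$ contains edge-disjoint paths that pair up its nodes of odd degree.

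Each $S_i$ has $d+2$ leaves and hence at most $d$ forks. Each clean cell has its own fork, so at most $2sd$ forks belong to no clean cell. The paths therefore define at least $(d^2-4sd-2w)/2$ disjoint pairs of clean cells.

Call $(x,y^-)$ the *anchor* of a clean cell. Its rectilinear distance from the fork of the cell is at most $2e(i,t)$. The distances between paired anchors thus sum to at most $U+w+2Z\le13sd^2$. So at most $0.13d^2$ pairs have distance greater than $\rho$.

If one of the other pairs involves two phases, then one of its terminals lies in the first $\rho$ columns of a phase. This happens for at most $2\rho d$ pairs. For large $d$, at least $d^2/4$ pairs remain. A phase contains at most $k$ pairs, so at least $d/4$ phases contain at least $k/4$ of the remaining pairs.

Say that phase $t$ *fits* an array $z$ if there are $k/4$ disjoint pairs of nets $\{i,i'\}$ such that $|z(i,t-1)-z(i',t-1)|\le1$ and the terminals of $i$ and $i'$ in phase $t$ are at most $\rho$ columns apart. We have shown that, if a packing exists, then at least $d/4$ of the phases $1,\dots,d$ fit one array $z$ satisfying (4.2) and (4.3).

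(4) *Counting arrays.* Fix such an array and a phase. By (4.2), there are at most $2^d(3\rho)^{k/4}$ choices for the $k/4$ pairs. For a fixed choice, reveal the columns of the terminals pair by pair. At least $k/2$ slots remain available on each side throughout. So each pair is close with conditional probability at most $(2\rho+1)/(k/2)\le6\rho/k$. The phase therefore fits with probability at most

$$2^d\Big(\frac{18\rho^2}k\Big)^{k/4}=\Big(\frac{4608\rho^2}{k}\Big)^{d/8}\le2^{-20d}.$$

The phases are independent, so at least $d/4$ of them fit with probability at most $2^d\,2^{-5d^2}$.

An array is determined by its $d$ initial values and its $d^2$ increments. By (4.3), the number of arrays is at most

$$w^d\,2^{d^2}\binom{3d^2}{d^2}\le(2d)^d\,2^{4d^2}.$$

Hence a packing in width $w$ exists with probability at most $(4d)^d\,2^{-d^2}$, which is less than one for large $d$. □

Since $W$ is monotone, Proposition 2.1 and Theorems 3.7 and 4.1 have the following consequence.

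**COROLLARY 4.2.** *There are constants $c,C>0$ such that $c\sqrt d\le W(d)-d\le C\sqrt d\,\log^{3/2}d$ for all large $d$. The same bounds hold for the largest difference, over all channel instances of density at most $d$, between the least width of a packing and the least width of a fractional packing.*

## 5. Extension to switchboxes

We return to the four-sided instances of [GMW96]. To *stretch* a switchbox means to insert rows and columns with empty slots at arbitrary positions. Each terminal stays with its row or column.

Whether a fractional packing exists can be decided in polynomial time. The linear program has one variable for each net and tree. Separation for its dual is a minimum Steiner tree problem with nonnegative weights and all terminals on the outer face. This problem is solved by the dynamic program of [EMV87], which also underlies [GMW96]. The ellipsoid method [GLS88] then finds a solution with polynomial support or shows that there is none.

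We apply randomized rounding [RT87] to such a solution and repair the result locally. A preliminary random translation prevents the *branch nodes*, i.e., the tree nodes of degree at least three, from accumulating.

**THEOREM 5.1.** *There is a constant $C$ with the following property. Let $0<\varepsilon\le1$ and $h,n\ge2$ with $\min\{h,n\}\ge C\varepsilon^{-5}\log(hn)$. If an $h\times n$ switchbox has a fractional packing, then it has a packing after being stretched by at most $\varepsilon h$ rows and $\varepsilon n$ columns. The stretching and the packing can be found in expected polynomial time.*

*Proof.* It suffices to use $O(\varepsilon h)$ rows and $O(\varepsilon n)$ columns and then rescale $\varepsilon$. With a large constant $C_1$, put

$$\ell:=\lceil C_1\varepsilon^{-3}\log(hn)\rceil,\qquad R:=\lceil\ell/\varepsilon\rceil,\qquad \Delta:=\lceil\varepsilon\ell\rceil .$$

For large $C$ we have $R\le\varepsilon\min\{h,n\}$.

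(1) *Random drawings.* Add $R$ rows on top and $R$ columns on the left. Add between $2R$ and $2R+\ell$ rows at the bottom and columns on the right, so that the enlarged box splits into $\ell\times\ell$ *tiles*.

Independently for each net, sample a tree from the fractional packing and uniform numbers $a,b\in\{0,\dots,R-1\}$ and $c\in\{1,\dots,R\}$. Remove the pendant edges of the tree, and translate the rest by $a$ columns to the right and $b$ rows down. Reattach a top terminal in column $x$ by a path that descends to the $c$th row from the top, follows this row to column $x+a$, and descends to the translated box. Treat the other sides in the same way, using the $c$th row or column from that side. The result is a drawing of a subdivision of the tree. It may use an edge repeatedly, and we count uses with multiplicity.

The expected total use of each edge is at most one. By linearity, we may verify this with the same $a,b,c$ for all nets. Inside the translated box the bound is inherited. Outside it, an edge is used at most once, unless it lies on a connecting segment parallel to a side. Such an edge is used fewer than $R$ times, and only for one value of $c$.

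The branch nodes that can land in a given tile come from a rectangle of the original box with sides at most $2R$. A tree has no more branch nodes in this rectangle than edges leaving it. So the expected number of these branch nodes, over all nets, is at most $8R$. Each lands in the tile with probability at most $\ell^2/R^2$. The tile thus receives at most $8\varepsilon\ell$ branch nodes in expectation.

(2) *Ports.* A *side* of a tile is the set of the $\ell$ edges leaving it in one direction. It is *interior* if it leads to another tile. A net is *special* in a tile if it has a branch node there or uses the four sides more than $1/\varepsilon$ times in total. The expected number of special nets in a tile is at most $8\varepsilon\ell+4\varepsilon\ell$.

Each use of an edge of a side is a *port*, with one exception. A net that uses an interior side more than $1/\varepsilon$ times keeps only one port on it. Such a net is special in both adjacent tiles. Within a tile, the drawing of a nonspecial net consists of at most $1/\varepsilon$ paths between ports.

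We claim that the following statements hold simultaneously with probability at least $1/2$.

(i) Each tile has at most $13\Delta$ special nets.

(ii) Each set $J$ of consecutive edges of an interior side carries at most $|J|+\Delta$ ports.

(iii) Each straight cut of a tile separates the ends of at most $\ell+\Delta$ paths of nonspecial nets.

For a sum $X$ of independent variables in $[0,\kappa]$, Bernstein's inequality gives

$$\Pr[X\ge\mathbb EX+t]\le\exp\Big(-\frac{t^2}{2\kappa(\mathbb EX+t)}\Big).$$

Take $t=\varepsilon\ell$. In (i) we have $\kappa=1$ and $\mathbb EX\le12\varepsilon\ell$. In (ii) and (iii) we have $\kappa=1/\varepsilon$, and the expectations are at most $|J|$ and $\ell$, respectively. Each of the $O(hn)$ conditions therefore fails with probability at most $\exp(-\varepsilon^3\ell/26)$. This proves the claim for large $C_1$. We repeat the sampling until (i)–(iii) hold.

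(3) *Routing the tiles.* Stretch the box so that each tile gains $16\Delta$ rows or columns on each of its four sides. The outer $13\Delta$ layers of a tile form concentric cycles. The rest is its *core*, a square of side $\ell+6\Delta$.

On each interior side, process the ports in order and move each to the first free position at or after its own. By (ii), no port moves by more than $\Delta$. The ports on the remaining sides are the terminals, which already have distinct positions.

In each tile, give each special net its own cycle and join its ports to this cycle by straight segments. Lead the ports of all other nets straight across the cycles to the core. These segments and cycles are edge-disjoint.

The paths of the nonspecial nets now define a two-terminal instance in the core. Before the ports were moved, each straight cut of the core separated at most $\ell+\Delta$ of them. This follows from (iii) for a cut through the original tile. Any other straight cut separates only paths with a port on one particular side, and a side has at most $\ell+\Delta$ ports. At most $2\Delta$ ports were moved across the cut. Since $\ell+3\Delta\le\ell+6\Delta-2$, Lemma 2.4 routes the core.

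Any two ports that were connected within a tile are still connected. Where a net lost uses of a side, its cycles in the two adjacent tiles are joined through the port it kept. Hence every net is connected, and we have a packing. The number of rows is at most $(h+3R+\ell)(1+32\Delta/\ell)=(1+O(\varepsilon))h$, and similarly for the columns. □

For switchboxes of the stated size we can thus either certify that no packing exists, or find one in a box whose area is larger by a factor of at most $(1+\varepsilon)^2$.

## 6. Concluding remarks

In channels, and in the switchboxes covered by Theorem 5.1, the inequalities for single nets determine the required space to first order. They do not do so up to an additive constant: on the instances of Theorem 4.1, joint inequalities are needed to certify $\Omega(\sqrt d)$ further tracks.

These results are asymptotic, and the constants are too large to say anything about instances of the size computed in [GMW96]. They concern the knock-knee model only, and they do not bound the total wire length. The factor $\log^{3/2}d$ between the bounds in Corollary 4.2 remains open. So does the order of the excess for nets of bounded size, since the nets in Theorem 4.1 have $d+2$ terminals.
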